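# Symmetric Tridiagonal Inverse Quadratic Eigenvalue Problems with Incomplete Eigenvectors: An Exact Criterion for Generic Local Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a pencil $Q(\lambda)=\lambda^2I+\lambda C+K$, with $C$ and $K$ real symmetric tridiagonal of order $n\ge2$, from $p\le 2n$ eigenvalues and the entries of the unnormalized eigenvectors at $m\le n$ sensor positions. The data are assumed to come from a generic physical pencil. For every set of sensors, we give explicit inequalities that are necessary and sufficient for the number of physical solutions to be finite. When they fail, there is a continuum of physical solutions. The inequalities are local parameter counts, corrected by defects that propagate from the two ends of the chain. It follows that some placement of $m$ sensors leaves finitely many solutions if and only if $pm\ge4n-2$. If the inequalities hold with $p-1$ in place of $p$, and $p\le2n-2$, then at most five additional sensors make the physical solution unique. The proof rests on a weak coupling limit in which the measured ratios factor into linear terms.

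**Keywords.** Quadratic pencil, symmetric tridiagonal matrix, inverse eigenvalue problem, incomplete modal data, identifiability, sensor placement.

**AMS subject classifications.** 15A22, 15A29, 65F18, 70J10, 93B30

## 1 Introduction

A chain of $n\ge2$ unit masses, tied to their neighbours and to the ground by springs and dashpots, moves according to

$$\ddot u(t)+C\dot u(t)+Ku(t)=0 .$$

The solutions $u(t)=xe^{\lambda t}$ correspond to the eigenpairs, or modes, of the quadratic eigenvalue problem

$$Q(\lambda)x:=(\lambda^2I+\lambda C+K)x=0. \tag{1}$$

The matrix $Q(\lambda)$ is symmetric and tridiagonal. Its diagonal entries are $q_i$ and its entries in positions $(i-1,i)$ and $(i,i-1)$ are $-\ell_i$, where

$$q_i(\lambda)=\lambda^2+a_i\lambda+c_i\quad(1\le i\le n),\qquad \ell_i(\lambda)=b_i\lambda+d_i\quad(2\le i\le n). \tag{2}$$

We collect these $N:=4n-2$ parameters in a vector $\theta$. The pencil is *physical* if $\theta$ is real and

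$$b_i,d_i>0\quad(2\le i\le n),\qquad a_i\ge b_i+b_{i+1},\quad c_i\ge d_i+d_{i+1}\quad(1\le i\le n), \tag{3}$$

where undefined terms are zero.

Two classical kinds of data are used to reconstruct such a pencil. Bai [2] gave rank conditions under which it is determined by four eigenpairs, each eigenvector being known at all $n$ masses. Ram and Elhay [13] constructed it, with a finite ambiguity, from its whole spectrum and the spectrum obtained by fixing one end. The first approach needs a sensor on every mass, and the second needs every mode. A vibration test usually supplies neither: it gives some of the modes at some of the coordinates [7]. This leads to the following problem.

**TriIQEP(S).** Let $S=\{s_1<\dots<s_m\}\subseteq\{1,\dots,n\}$ be the set of sensor positions. Given distinct numbers $\lambda_1,\dots,\lambda_p$ and vectors $x^1_S,\dots,x^p_S\in\mathbb C^m$, find all physical pencils $\tilde Q$ that *reproduce* these data, in the sense that for each $j$ some null vector of $\tilde Q(\lambda_j)$ agrees with $x^j_S$ on $S$.

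Inverse quadratic problems with partial eigendata have been solved for full symmetric matrices [4], serially linked systems [3], generally linked systems [6] and band matrices [16]. These works take the prescribed eigenvectors to be complete. For shear buildings there are uniqueness results with very few sensors [12, 15], but they use input-output records, which carry all the modes. For a given model, identifiability and sensor locations can also be examined numerically [5, 11]. See [9] for the undamped theory. To our knowledge, it was not known which combinations of modes and sensors determine a damped chain.

We answer this question for data taken from a *generic* physical pencil, that is, one whose parameters are algebraically independent over $\mathbb Q$. Almost every physical pencil is generic. Put $t_+=\max(t,0)$, let $g_k=s_{k+1}-s_k-1$ for $1\le k<m$, and define

$$\begin{aligned}
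\mu_1&=4(s_1-1), & \mu_2&=g_1, & \mu_{k+1}&=\big(\mu_k+g_k-2(s_k-1)\big)_+ &&(2\le k<m),\\
\nu_m&=4(n-s_m), & \nu_{m-1}&=g_{m-1}, & \nu_k&=\big(\nu_{k+1}+g_k-2(n-s_{k+1})\big)_+ &&(1\le k\le m-2).
\end{aligned} \tag{4}$$

Our criterion is

$$4(s_k-s_i)+2+\mu_i+\nu_k\ \le\ p\,(k-i+1)\qquad\text{for all }1\le i\le k\le m. \tag{5}$$

For any self-conjugate set of $p\le2n$ eigenpairs of a generic physical pencil, we prove the following.

- The TriIQEP(S) has finitely many solutions if (5) holds, and a continuum of solutions otherwise (Theorem 5.1).
- Some set of $m\le n$ sensors satisfies (5) if and only if $pm\ge4n-2$ (Theorem 5.2).
- If $p\le2n-2$ and (5) holds with $p-1$ in place of $p$, then the solution is unique once $S$ is enlarged to contain the two end masses and three consecutive masses at the middle (Theorem 5.3 and Corollary 5.4).

For $S=\{1,\dots,n\}$ and $n\ge3$, condition (5) reads $p\ge4$, the number used in [2]. For $S=\{1,n\}$ it reads $p\ge2n-1$. Between these extremes, modes can be exchanged for well placed sensors at exactly the rate allowed by counting unknowns. The correct placements, however, are not found by counting alone. The terms $\mu_i$ for $i\ge2$ and $\nu_k$ for $k<m$ record a further obstruction, illustrated in Section 6.

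The main work is the sufficiency of (5). We reduce it to finding one pencil at which a Jacobian is injective, as is done in generic rigidity theory [1]. We obtain this pencil by perturbing a decoupled one, an idea used in [10] to prescribe eigenvalues. Here the decoupled pieces are chosen to resonate with one another in a pattern that lets each unknown be read from a measurement of its own. For uniqueness we use the principle that further generic measurements remove a finite ambiguity (compare [14]). This needs some care, because an eigenvalue is not independent of the unknown parameters.

We use the following notation. The indices $1,\dots,n$ are *sites*, and *edge* $i$ joins sites $i-1$ and $i$. For an interval $I=[i,i']$ of sites, $Q_I$ is the corresponding principal submatrix and $\chi_I=\det Q_I$. We set $\chi_\emptyset=1$ and $\chi=\chi_{[1,n]}$. From now on a dot denotes a first order variation at fixed $\lambda$. Parameters may be complex unless the pencil is said to be physical.

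Section 2 reduces the problem to a linear one. Section 3 proves the necessity of (5), and Section 4 its sufficiency. The main theorems follow in Section 5. Section 6 contains examples, and Section 7 some concluding remarks.

## 2 Problem Reformulation

If no $\ell_i$ vanishes at $\lambda$, the first $n-1$ equations in (1) say that

$$x_i=P_i(\lambda)x_1,\qquad P_i:=\frac{\chi_{[1,i-1]}}{\ell_2\cdots\ell_i},\qquad P_1=1. \tag{6}$$

Let $\mathcal X$ be the set of tuples $(\theta,\lambda_1,\dots,\lambda_p)$ in which $\theta\in\mathbb C^N$ and the $\lambda_j$ are distinct roots of $\chi$. We first show that the choice of modes is immaterial.

**Lemma 2.1**

*(a) If a polynomial with rational coefficients vanishes at one point of $\mathcal X$ with generic $\theta$, then it vanishes on $\mathcal X$.*

*(b) For generic $\theta$, the polynomials $\chi_I$ $(I\ne\emptyset)$ and $\ell_i$ have simple roots, and no two of them have a common root.*

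**Proof:** We claim that the monodromy group of the roots of $\chi$ is the full symmetric group. Start from a diagonal pencil with $2n$ distinct eigenvalues for which each quartic $f=q_{i-1}q_i$ has three distinct critical values. Vary only $d_i=t$. Four roots of $\chi$ then solve $f(\lambda)=t^2$, and the others are constant. The curve $f(\lambda)=t^2$ is irreducible, so the monodromy of these four roots is transitive. Each finite branch point contributes a transposition, so all permutations of the four roots occur. As $i$ varies, these permutations generate the symmetric group on $2n$ letters.

For (a), multiply the values of the polynomial over all ordered choices of $p$ roots. The product is a polynomial in $\theta$ over $\mathbb Q$ that vanishes at a generic point, so it is zero. Hence the given polynomial vanishes on one local branch of $(\lambda_1,\dots,\lambda_p)$. By the claim it vanishes on all branches, and by continuity on $\mathcal X$.

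The claim, applied to $Q_I$, also shows that $\chi_I$ is irreducible over $\mathbb Q(\theta)$; for $|I|=1$ this is clear. The polynomials in (b) are thus irreducible and pairwise nonproportional. $\square$

**Definition 2.2** *Eigenpairs $(\lambda_j,x^j)$, $1\le j\le p$, of $Q$ are* rigid on $S$ *if the linear system*

$$\dot Q(\lambda_j)x^j+Q(\lambda_j)\dot x^j=0,\qquad \dot x^j_S=0\qquad(1\le j\le p) \tag{7}$$

*in the unknowns $\dot\theta,\dot x^1,\dots,\dot x^p$ has only the zero solution.*

Rigidity does not depend on the scaling of the $x^j$. When all $\ell_i(\lambda_j)\ne0$, we may clear denominators in (6), and the coefficients of (7) become polynomials over $\mathbb Q$ on $\mathcal X$. By Lemma 2.1(a), the rank of (7) is then the same at all points with generic $\theta$, and is not larger at any other point. In particular, one rigid example with all $\ell_i(\lambda_j)\neq0$ shows that every $p$ eigenpairs of every generic pencil are rigid.

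Near a generic $\theta$ the eigenvalues are simple and the eigenvectors have no zero entries. So the data depend analytically on $\theta$ through the map

$$\Phi(\theta)=\big(\lambda_j,\ x^j_{s_2}/x^j_{s_1},\ \dots,\ x^j_{s_m}/x^j_{s_1}\big)_{j=1}^p\in\mathbb C^{pm}.$$

The solutions of (7) correspond exactly to the vectors $\dot\theta\in\ker d\Phi$. One direction follows by differentiating (1). For the other, (7) gives $(x^j)^T\dot Q(\lambda_j)x^j=0$, so $\lambda_j$ is stationary. Then $\dot x^j$ is the variation of the eigenvector with its entry at $s_1$ held fixed.

**Proposition 2.3** *Consider $p$ eigenpairs, with distinct eigenvalues, of a generic pencil $Q$.*

*(a) If they are rigid on $S$, then only finitely many pencils $\tilde Q$ with all $\tilde b_i\ne0$ reproduce the data. Each of them satisfies $\tilde\ell_i(\lambda_j)\ne0$ for all $i,j$.*

*(b) If they are not rigid on $S$, $Q$ is physical, and the set of eigenpairs is self-conjugate, then $Q$ lies on a smooth curve of physical pencils that reproduce the data.*

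**Proof:** (a) Let $\mathbb K$ be the field generated by the entries of $\Phi(\theta)$. Since $d\Phi$ is injective, $\theta$ is an isolated solution of algebraic equations over $\mathbb K$. So $\theta$ is algebraic over $\mathbb K$, and $\mathbb K$ has transcendence degree $N$.

Let $\tilde Q$ reproduce the data, with all $\tilde b_i\neq0$. Let $J$ be the set of $j$ for which some $\tilde\ell_i(\lambda_j)=0$, and suppose that $J\ne\emptyset$. For $j\in J$, the number $\lambda_j$ is a quotient $-\tilde d_i/\tilde b_i$. The matrix $\tilde Q(\lambda_j)$ is a direct sum of unreduced tridiagonal matrices, and its nullity $\kappa_j\ge1$ is the number of singular summands.

If the summand on $[i,i']$ is singular, then $\tilde\chi_{[i,i'-1]}(\lambda_j)\neq0$. Thus $\tilde c_{i'}$ is a rational function of $\tilde a,\tilde b,\tilde d$ and $\tilde c_1,\dots,\tilde c_{i'-1}$. An end point $i'<n$ can occur for only one $j$, because $\tilde\ell_{i'+1}$ has only one root. So there are at least $1+\sum_{j\in J}(\kappa_j-1)$ distinct end points, and

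$$\operatorname{trdeg}\mathbb Q(\tilde\theta)\le N-1-\sum_{j\in J}(\kappa_j-1).$$

All the $\lambda_j$ are algebraic over $\mathbb Q(\tilde\theta)$. A normalized null vector adds at most $\kappa_j-1$ to the transcendence degree if $j\in J$, and nothing otherwise. This gives $\operatorname{trdeg}\mathbb K\le N-1$, a contradiction.

Hence $J=\emptyset$, and the data are algebraic over $\mathbb Q(\tilde\theta)$. Comparing transcendence degrees shows that $\tilde\theta$ is algebraic over $\mathbb K$. The set of such $\tilde\theta$ is countable and constructible, so it is finite.

(b) The rank of $d\Phi$ is maximal at $\theta$, hence constant nearby. At real points the kernel is invariant under conjugation, so its real part has the same positive dimension. Apply the constant rank theorem to $\Phi$ on $\mathbb R^N$. The inequalities (3) are strict at a generic $\theta$, so the nearby solutions are physical. $\square$

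## 3 A Necessary Condition

**Proposition 3.1** *If $p$ eigenpairs of a generic pencil are rigid on $S$, then (5) holds.*

**Proof:** By Lemma 2.1(b), $Q_I(\lambda_j)$ is invertible for every interval $I$ disjoint from $S$. So the rows of (7) outside $S$ determine the $\dot x^j$ as linear functions of $\dot\theta$. Row $s_k$ then gives $p$ equations $T_k\dot\theta=0$. They involve only the sites strictly between $s_{k-1}$ and $s_{k+1}$ and the edges meeting these sites, where $s_0=0$ and $s_{m+1}=n+1$.

Let $\Theta_k$ be the space of variations supported on the sites $1,\dots,s_k-1$ and the edges $2,\dots,s_k$. It has dimension $4(s_k-1)$. Let $V_k\subseteq\Theta_k$ consist of the variations under which the polynomials

$$\chi_{[1,s_t-1]}\quad(t\le k),\qquad \ell_{s_t+1}\cdots\ell_{s_{t+1}}\quad(t<k)$$

are stationary. Counting coefficients gives $\dim V_1\ge2(s_1-1)$ and

$$\dim V_{k+1}\ge\dim V_k+4(g_k+1)-2(s_{k+1}-1)-(g_k+2)=\dim V_k+g_k-2(s_k-1).$$

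Hence $\dim V_i\ge\mu_i$ for $i\ge2$.

For $\dot\theta\in V_i$, the numbers $\dot x^j_v=\dot P_v(\lambda_j)x^j_1$, $v\le s_i$, satisfy the first $s_i-1$ rows of (7) and vanish at $s_1,\dots,s_i$. Thus $T_t\dot\theta=0$ for $t<i$. The same holds for $t>i$, since those $T_t$ do not involve $\Theta_i$. Using $\Theta_1$ in place of $V_1$ when $i=1$, we obtain for every $i$ a space of dimension at least $\mu_i$, supported to the left of $s_i$ and annihilated by all $T_t$ with $t\ne i$.

Reversing the chain gives a similar space of dimension at least $\nu_k$ to the right of $s_k$. For $i\le k$, add to these two spaces the $4(s_k-s_i)+2$ parameters of $Q_{[s_i,s_k]}$. The sum is direct and is annihilated by $T_t$ for $t\notin[i,k]$. By rigidity, $(T_i,\dots,T_k)$ is injective on it. This is (5). $\square$

## 4 A Weak Coupling Construction

In this section we assume that $p\le2n$ and that (5) holds, and we construct a rigid example. The case $i=1$, $k=m$ of (5) is $pm\ge N$, so $m\ge2$ and $p\ge3$.

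We will divide the chain into weakly coupled cells. Each mode will resonate with certain cells and decay away from them. In the limit, the ratio of two neighbouring sensor readings is a product of factors $(\lambda_j-t)^{\pm1}$ and coupling constants. Placing a root $t$ close to $\lambda_j$ then makes this ratio sensitive mainly to $t$.

We first show that enough of these roots can be placed freely. A *block* is an interval $B=[s-n^-,s+n^+]$ with a distinguished site $s$. Its *tails* are $B^-=[s-n^-,s-1]$ and $B^+=[s+1,s+n^+]$. Let $\pi^-$ and $\pi^+$ be the products of the $\ell_i$ over the edges of $B$ to the left and to the right of $s$. The roots of $\pi^-\chi_{B^+}$ are the *left marks* of $B$, and the roots of $\pi^+\chi_{B^-}$ are its *right marks*. They are the zeros of the response at $s$ to a force applied at the left or the right end of $B$.

**Lemma 4.1** *Let $\sigma$ be an integer with $n^+\le\sigma\le2n^++n^-$. For a generic $Q_B$, one can choose $\sigma$ left marks and $2(n^-+n^+)-\sigma$ right marks which, together with the roots of $\chi_B$, are algebraically independent and form local coordinates on the parameter space of $Q_B$. Any algebraically independent values of these $4|B|-2$ quantities are attained by a generic $Q_B$, whose parameters are algebraic over those values.*

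The case $n^-=0$, $\sigma=2n^+$ is a generic form of the theorem of Ram and Elhay [13].

**Proof:** We build $B$ from $\{s\}$ one site at a time. It suffices to show that a site added on the right can supply, as we wish, either two left marks or one mark of each kind. By symmetry, a site added on the left then supplies two right marks or one of each kind, and all the stated values of $\sigma$ result.

Let $B=[i,v]$, where $v>s$ is the new site. Write $q_v=(\lambda-\rho_1)(\lambda-\rho_2)$ and $\ell_v^2=t(\lambda-z)^2$, with $\rho_1,\rho_2,z$ generic. Then

$$\chi_B=q_v\chi_{[i,v-1]}-t(\lambda-z)^2\chi_{[i,v-2]},\qquad \chi_{B^+}=q_v\chi_{[s+1,v-1]}-t(\lambda-z)^2\chi_{[s+1,v-2]},$$

where $\chi_{[s+1,v-2]}$ is read as $0$ if $v=s+1$. Both polynomials have simple roots at $t=0$. So the old coordinates continue analytically, and there are roots $\omega_a$ of $\chi_B$ and $\zeta_a$ of $\chi_{B^+}$ near $\rho_a$, for $a=1,2$. They satisfy

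$$\omega_a-\zeta_a=t\,\frac{(\rho_a-z)^2H(\rho_a)}{q_v'(\rho_a)}+O(t^2),\qquad H=\frac{\chi_{[i,v-2]}}{\chi_{[i,v-1]}}-\frac{\chi_{[s+1,v-2]}}{\chi_{[s+1,v-1]}}.$$

By Lemma 2.1(b), $H$ has poles, so it is not zero and $H(\rho_a)\ne0$.

Consider the old coordinates together with $\omega_1$, $\omega_2$, $\omega_1-\zeta_1$, and one of the two functions $z$ and $(\omega_2-\zeta_2)/(\omega_1-\zeta_1)$. All are analytic at $t=0$. There, $d(\omega_1-\zeta_1)$ is a nonzero multiple of $dt$. The others reduce to the old coordinates, $\rho_1$, $\rho_2$, and a function with nonzero derivative in $z$. So their Jacobian is nonzero at $t=0$, and for small $t\ne0$. We may therefore adjoin the marks $\zeta_1,z$ or the marks $\zeta_1,\zeta_2$.

Algebraic functions over $\mathbb Q$ with nonzero Jacobian take algebraically independent values at a generic point. A field automorphism of $\mathbb C$ carries these values to any other algebraically independent values, and preserves the nonvanishing of the Jacobian. $\square$

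Next we use (5) to choose a block around each sensor. In the following lemma, $f_k^-$ and $f_k^+$ will be the numbers of modes entering the $k$th block from the left and from the right. Of these, $u_k^-$ and $u_k^+$ will be kept for unknowns outside the block.

**Lemma 4.2** *There are disjoint blocks $B_k=[s_k-n_k^-,s_k+n_k^+]$ with $1\in B_1$ and $n\in B_m$, and integers $u_k^\pm,f_k^\pm\ge0$, with the following properties. Here $n_k=|B_k|$, and $y_k$ is the number of sites between $B_k$ and $B_{k+1}$.*

*(a) $u_k^-+u_k^++4n_k-2\le p$.*

*(b) $u_k^++u_{k+1}^-=4y_k+2$ and $u_k^+,u_{k+1}^-\ge y_k$.*

*(c) $f_k^-+f_k^++2n_k=p$, $\ f_k^-\ge u_k^-+n_k^+$ and $f_k^+\ge u_k^++n_k^-$.*

*(d) $f_1^-=f_m^+=0$ and $f_k^++f_{k+1}^-\le p+2y_k$.*

**Proof:** *Step 1: sharing the unknowns among the sensors.* Put

$$L_k=4s_k-2+\nu_k\quad(1\le k\le m),\qquad U_k=4(s_{k+1}-1)-\mu_{k+1}\quad(0\le k<m).$$

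Then $U_0=0$, $L_m=N$, and (5) says that

$$L_k-U_i\le p(k-i)\qquad(0\le i<k\le m). \tag{8}$$

Induction in (4) gives $\mu_{k+1},\nu_k\le g_k$, so $0\le L_k\le U_k\le N$ for $1\le k<m$.

For $k<m$ let $D_k=\min_{0\le i\le k}\big(U_i+p(k-i)\big)$, and let $D_m=N$. By (8), this sequence starts at $0$, has increments at most $p$, and satisfies $L_k\le D_k\le U_k$ for $1\le k<m$. Set $A_0=0$, $A_m=N$, and

$$A_k=\min\Big\{\max\big\{D_k,\ \min(p-2,U_k)\big\},\ \max(N-p+2,L_k)\Big\}\qquad(1\le k<m).$$

Termwise maxima and minima preserve an upper bound on increments. Also $A_1\le p$ and $A_{m-1}\ge N-p$. Hence $A_k-A_{k-1}\le p$ for all $k$. Since $p-2\le N-p$, we have for $1\le k<m$

$$L_k\le A_k\le U_k,\qquad \min(p-2,U_k)\le A_k\le\max(N-p+2,L_k). \tag{9}$$

These properties are invariant under reversal of the chain, with $A_k$ replaced by $N-A_{m-k}$.

Put $\alpha_k^-=4(s_k-1)-A_{k-1}$ and $\alpha_k^+=A_k-(4s_k-2)$. Then

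$$\alpha_k^-\ge\mu_k,\qquad\alpha_k^+\ge\nu_k,\qquad\alpha_k^-+\alpha_k^++2\le p,\qquad\alpha_k^++\alpha_{k+1}^-=4g_k+2. \tag{10}$$

*Step 2: the blocks.* Let $n_1^-=s_1-1$ and $n_m^+=n-s_m$. For $k<m$ let

$$n_k^+=(g_k-\alpha_{k+1}^-)_+,\qquad n_{k+1}^-=(g_k-\alpha_k^+)_+.$$

At most one of these two numbers is positive, and neither exceeds $g_k$, so the blocks are disjoint. Put $u_k^\pm=\alpha_k^\pm-4n_k^\pm$. Then $u_1^-=u_m^+=0$, and (10) gives (a) and the equality in (b). If $n_k^+>0$, then $u_{k+1}^-=y_k$ and $u_k^+=3y_k+2$. The case $n_{k+1}^->0$ is symmetric. If both vanish, then $u_k^+,u_{k+1}^-\ge g_k=y_k$. This proves (b).

Let $e_k=2(s_k-1-n_k^-)$, twice the number of sites to the left of $B_k$. We claim that

$$u_k^-+n_k^+\le e_k,\qquad u_k^++n_k^-\le2n-e_k-2n_k. \tag{11}$$

By symmetry it is enough to prove the first inequality. For $k=1$ both sides vanish, because $\alpha_2^-\ge\mu_2=g_1$. For $k\ge2$ it suffices to show that $\alpha_k^-+n_k^+\le2(s_k-1)$.

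If $A_{k-1}\ge p-2$, then by (10)

$$2(s_k-1)=\tfrac12(A_{k-1}+\alpha_k^-)\ge\alpha_k^-+\tfrac12\alpha_k^+\ge\alpha_k^-+n_k^+.$$

This covers $k=m$, since $A_{m-1}\ge N-p\ge p-2$. Otherwise $k<m$, and (9) gives $A_{k-1}=U_{k-1}$, that is, $\alpha_k^-=\mu_k$. Then $n_k^+\le g_k-\mu_{k+1}\le2(s_k-1)-\mu_k$ by (4). This proves (11).

*Step 3: the numbers $f_k^\pm$.* Define

$$f_k^-=e_k+\max\Big\{p-2n,\ \max_{i\ge k}\,(u_i^-+n_i^+-e_i)\Big\},\qquad f_k^+=p-2n_k-f_k^-.$$

Clearly $f_k^-\ge u_k^-+n_k^+$ and $f_m^+\le0$, and (11) gives $f_1^-=0$. The sequence $f_k^--e_k$ is nonincreasing and $e_{k+1}-e_k=2n_k+2y_k$. This yields the inequality in (d).

It remains to prove $f_k^+\ge u_k^++n_k^-$, which also gives $f_m^+=0$. For the term $p-2n$ in the maximum, this is the second inequality in (11). For the other terms we need

$$(u_k^++n_k^-)+(u_i^-+n_i^+)\le p+e_i-e_k-2n_k\qquad(i\ge k). \tag{12}$$

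For $i=k$ this follows from (a). For $i=k+1$, adding (a) for $k$ and $k+1$ and using (b) gives $n_k^-+n_{k+1}^++2y_k+2\le p$, which is (12).

For $i>k+1$, the right side of (12) is at least $p+2+2y_k+2y_{i-1}$. By (b), $u_k^+\le3y_k+2$. Together with (a), this gives

$$u_k^++n_k^--2y_k\le\tfrac13(u_k^++4)+n_k^-\le\tfrac13(p+2).$$

In the same way $u_i^-+n_i^+-2y_{i-1}\le\frac13(p+2)$, and (12) follows. $\square$

The sites outside the blocks are *singletons*. Blocks and singletons are *cells*, and an edge between two cells is a *link*. *Gap* $k$ consists of the $y_k$ singletons and $y_k+1$ links between $B_k$ and $B_{k+1}$. The root of $\ell_e$ for a link $e$ is also called a mark.

A *pattern* specifies, for each mode $j\in\{1,\dots,p\}$ and each link, either a direction for the link or that the link is *cut*. A cell is a *source* of mode $j$ if no link points into it. A *run* of mode $j$ is a maximal sequence of cells joined by uncut links. The pair $(j,k)$ is *intact* if mode $j$ cuts no link of gap $k$.

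**Lemma 4.3** *There are a pattern, a choice of marks in each block as in Lemma 4.1, and an injective assignment of intact pairs to the chosen marks and all link marks, such that the following hold.*

*(a) For each mode, at most one link points into any cell, and every run contains a block. Each cell $B$ is a source of exactly $2|B|$ modes.*

*(b) The mark of a link in gap $k$ is assigned a pair $(j,k)$. A chosen left mark of $B_k$ is assigned a pair $(j,k-1)$, where mode $j$ enters $B_k$ from the left. A chosen right mark of $B_k$ is assigned a pair $(j,k)$, where mode $j$ enters $B_k$ from the right.*

*(c) For each gap $k$ there are $y_k+1$ modes $j$ such that $(j,k)$ is intact and no mark of $B_k$, $B_{k+1}$ or gap $k$ is assigned to mode $j$. One of them directs all links of the gap the same way. The others have sources at the $y_k$ different singletons of the gap.*

**Proof:** Give each block $B_k$ a set of $p$ *slots*: $2n_k$ source slots, $f_k^-$ left slots and $f_k^+$ right slots. Apply Lemma 4.1 to $B_k$ with

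$$\sigma=\min(f_k^--u_k^-,\ 2n_k^++n_k^-).$$

By Lemma 4.2(a) and (c), this value is admissible, and the number of right marks is at most $f_k^+-u_k^+$. Put the chosen left marks in distinct left slots, and the chosen right marks in distinct right slots. Call the remaining left and right slots *spare*.

Fix a gap $k$ and write $y=y_k$. Call the right slots of $B_k$ and the left slots of $B_{k+1}$ *open*. By Lemma 4.2, there are at most $p+2y$ open slots. At least $4y+2$ of them are spare, with at least $y$ on each side. Below, only these open spare slots are meant. We match the slots of $B_k$ with those of $B_{k+1}$ as follows.

1. For each singleton, match two spare slots and label the pair with that singleton.
2. Match one further spare slot with a source slot of the other block.
3. Now $p-y-1$ slots remain on each side. Let $o$ and $o'$ of them be open, and put $t=(o+o'-p+y+1)_+$. Then $t\le\min(o,o')$, and $t\le y$ because $o+o'\le p-1$. At least $2y+1$ spare slots remain. *Reserve* $t$ of them, and match each with an unreserved open slot on the other side. This is possible because $o,o'\ge t$.
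4. Complete the matching without joining two more open slots. This is possible because $o+o'-2t\le p-y-1-t$.
5. At least $2y+1-2t\ge y-t$ spare slots were matched in step 4. Reserve $y-t$ of them. Label the $y$ pairs containing reserved slots with the $y$ singletons.
6. Put the $y+1$ link marks in distinct unreserved spare slots not used in steps 1 and 2.

The matchings of all the gaps join the slots into $p$ threads, which we number as the modes. In gap $k$, a mode is oriented according to its pair of slots.

- If both slots are open, the pair has a label $v$. All links point away from $v$.
- If exactly one slot is open and the pair has no label, all links point towards the block of the open slot.
- If exactly one slot is open and the pair has a label $v$, the links between $v$ and that block point towards the block. The other link at $v$ is cut, and the remaining links point away from the other block.
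- If neither slot is open, the link at $B_k$ is cut, and the others point away from $B_{k+1}$.

A mode enters a block from the left, from the right or not at all, according as its slot is a left, right or source slot. A singleton is a source exactly for the two pairs that it labels. Every singleton is joined to a block by uncut links. This gives (a).

Each mark lies in a slot that is open for exactly one gap $k$ and belongs to one mode $j$. Assign $(j,k)$ to it. That slot is not reserved and was not used in step 1 or 2, so one of the first two orientation rules applies, and $(j,k)$ is intact. If both slots of the pair are open, the other one is reserved and holds no mark. So the assignment is injective, and (b) holds. The pairs of steps 1 and 2 give (c). $\square$

**Proposition 4.4** *If $p\le2n$ and (5) holds, then any $p$ eigenpairs with distinct eigenvalues of a generic pencil are rigid on $S$.*

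**Proof:** By the discussion after Definition 2.2, it suffices to find one rigid example with all $\ell_i(\lambda_j)\ne0$.

*Step 1: the cells.* Fix algebraically independent $\lambda_1,\dots,\lambda_p$. As local coordinates for $\theta$ we use the roots of all cell determinants, the chosen block marks, the link marks, and the coefficients $b_e$ of the links.

Define $\theta^0$ as follows. The roots of $\chi_B$ are the $\lambda_j$ for which the cell $B$ is a source. A mark assigned to $(j,k)$ equals $\lambda_j$. Every link has $b_e=1$. By Lemma 4.3(a) and (b), the values prescribed within one block belong to distinct modes, so Lemma 4.1 provides such a $\theta^0$.

At $\theta^0$, a root of a tail determinant or of an $\ell_i$ equals $\lambda_j$ only if it is a mark assigned to mode $j$. For links this is clear. For a block in which the value $\lambda_j$ is prescribed, it follows from Lemma 2.1(b). For any other block, $\lambda_j$ is transcendental over the parameters of the block.

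Let $\theta^\eta$ be obtained by changing each assigned mark from $\lambda_j$ to $\lambda_j+\eta$, with the other coordinates fixed. For small $\eta\ne0$, no tail determinant and no $\ell_i$ vanishes at any $\lambda_j$.

*Step 2: the limiting equations.* For each mode $j$, choose an integer function $h_j$ on the sites that is constant on cells, increases by $1$ along each directed link, and does not change across a cut. Replace $\ell_e$ by $\varepsilon\ell_e$ on every link, and put $x_i^j=\varepsilon^{h_j(i)}\xi_i^j$. For $\varepsilon\ne0$, the eigenvalue equations become

$$q_i(\lambda_j)\xi^j_i-\sum_{i'=i\pm1}\varepsilon^{\gamma_j(i,i')}\,\ell_{\max(i,i')}(\lambda_j)\,\xi^j_{i'}=0. \tag{13}$$

The exponent is $0$ for an edge inside a cell or a link pointing to $i$. It is $1$ for a cut link, and $2$ for a link pointing away from $i$.

At $\varepsilon=0$ and $\theta=\theta^\eta$, we solve (13) by taking a nonzero null vector on each source and following the directed links. This is possible because $Q_B(\lambda_j)$ is invertible when $B$ is not a source. Cramer's rule gives the following relations and their mirror images, with all polynomials evaluated at $\lambda_j$:

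$$\begin{aligned}
\xi_v&=\frac{\ell_e}{q_v}\,\xi_i &&\text{if the link } e \text{ leads from site } i \text{ into the singleton } v,\\
\xi_s&=\frac{\ell_e\,\pi^-\chi_{B^+}}{\chi_B}\,\xi_i &&\text{if } e \text{ leads from site } i \text{ into the block } B \text{ from the left},\\
\xi_{s+n^+}&=\frac{\pi^+}{\chi_{B^+}}\,\xi_s &&\text{if the mode does not enter the block } B \text{ from the right}.
\end{aligned} \tag{14}$$

On a source block $\xi_s\ne0$, since both tails are invertible. By (14), $\xi^j$ is nonzero at every sensor.

*Step 3: rigidity in the limit.* Let $(\dot\theta,\dot\xi)$ solve the linearization of (13) at this point, with $\varepsilon=0$ fixed and $\dot\xi^j_S=0$. We show that it vanishes if $\eta$ is small.

If $B$ is a source of $j$, then $(\xi_B^j)^T\dot Q_B(\lambda_j)\xi_B^j=0$. The adjugate of $Q_B(\lambda_j)$ is a nonzero multiple of $\xi_B^j(\xi_B^j)^T$, so this says that $\dot\chi_B(\lambda_j)=0$. It holds for $2|B|$ values of $j$. Therefore $\dot\chi_B=0$ for every cell, and only the assigned marks and the $b_e$ can vary.

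Let $(j,k)$ be intact. By (14), the ratio $\xi^j_{s_{k+1}}/\xi^j_{s_k}$ is a product of the following factors, each with exponent $\pm1$:

- every $\ell_i$ between $s_k$ and $s_{k+1}$;
- some determinants of cells that are not sources of $j$;
- one tail determinant from each of $B_k$ and $B_{k+1}$. It is the tail facing away from gap $k$ if the mode enters the block from that gap, and the tail facing the gap otherwise.

The relations (14) hold to first order as well, and the ratio is stationary. Its logarithmic derivative gives an equation

$$\sum_{e\text{ in gap }k}\pm\,\dot b_e+\sum_{t}w_{jkt}(\eta)\,\frac{\dot t}{\eta}=0, \tag{15}$$

where $t$ runs over the assigned marks. All roots and leading coefficients of the factors are analytic near $\theta^0$, and the leading coefficients are nonzero there. By Step 1, the only differences between $\lambda_j$ and such a root that tend to zero are $\lambda_j-t=-\eta$, for the marks $t$ of mode $j$. Hence, as $\eta\to0$, the coefficient $w_{jkt}$ tends to $\pm1$ if $t$ is assigned to mode $j$ and is a root of one of the factors. Otherwise it tends to $0$.

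Consider the limit of (15) as a system in the unknowns $\dot b_e$ and $\hat t=\dot t/\eta$. Number the links of gap $k$ as $0,\dots,y_k$ from left to right. The modes in Lemma 4.3(c) give

$$\sum_{e\ge a}\dot b_e-\sum_{e<a}\dot b_e=0\qquad(a=0,1,\dots,y_k).$$

So all $\dot b_e$ vanish.

Now let $t$ be assigned to $(j,k)$. By Lemma 4.3(b), $\hat t$ occurs in equation $(j,k)$ with coefficient $\pm1$. Another mark can occur there only if mode $j$ passes through one of the two blocks on its way into gap $k$, and the mark is assigned to the preceding gap. Induction along the direction of mode $j$ gives $\hat t=0$.

The limiting system thus has only the zero solution, and so has (15) for small $\eta\neq0$. Fix such an $\eta$. Then $\dot\theta=0$. Each run has exactly one source, so $\dot\xi^j$ is a multiple of $\xi^j$ on each run. Each run contains a sensor, so $\dot\xi^j=0$.

*Step 4: restoring the coupling.* At the same point, the derivative of (13) with respect to all of $(\theta,\xi)$ is surjective. Indeed, for a given right side, solvability on the sources prescribes the $2|B|$ values $\dot\chi_B(\lambda_j)$ for each cell $B$. These can be attained because the roots of $\chi_B$ are coordinates. The remaining equations are solved by following the directed links.

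By the implicit function theorem, our solution extends to a solution $(\theta(\varepsilon),\xi(\varepsilon))$ of (13) for small $\varepsilon$. The injectivity found in Step 3 persists, and so does $\ell_i(\lambda_j)\ne0$. For fixed $\varepsilon\ne0$, the linearization of (13) with $\dot\xi^j_S=0$ differs from (7) only by a scaling of equations and unknowns. This is the required example. $\square$

## 5 Identifiability and Uniqueness

We can now state the main result.

**Theorem 5.1** *Let $n\ge2$, $1\le p\le2n$, and let $S$ be any nonempty set of sites. Take the data from any self-conjugate set of $p$ eigenpairs of a generic physical pencil $Q$.*

*(a) If (5) holds, the TriIQEP(S) has finitely many solutions. Moreover, there is a constant $c$ such that $\|\theta'-\theta''\|\le c\,\|\Phi(\theta')-\Phi(\theta'')\|$ for all $\theta',\theta''$ near $\theta$.*

*(b) If (5) fails, $Q$ lies on a smooth curve of solutions.*

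**Proof:** By Propositions 3.1 and 4.4, condition (5) is equivalent to rigidity. Apply Proposition 2.3. The estimate in (a) follows from the injectivity of $d\Phi$. $\square$

Thus the least number of modes for the sensor set $S$ is

$$p(S)=\max_{1\le i\le k\le m}\left\lceil\frac{4(s_k-s_i)+2+\mu_i+\nu_k}{k-i+1}\right\rceil .$$

If $p(S)>2n$, even the complete spectrum is not enough. We next optimize over $S$.

**Theorem 5.2** *Let $n\ge2$, $1\le p\le2n$ and $1\le m\le n$. Some set of $m$ sensors satisfies (5) if and only if $pm\ge4n-2$.*

*For $p\ge5$ and $m=\lceil N/p\rceil$, one such set is obtained by putting $o=\lfloor(pm-N)/2\rfloor$ and choosing integers $s_k$ with*

$$\big|\,4s_k-3-\big((k-\tfrac12)p-o\big)\big|\le2\qquad(1\le k\le m). \tag{16}$$

**Proof:** Necessity is the case $i=1$, $k=m$ of (5). Conversely, let $pm\ge N$. If $p\le4$, then $m=n$, and either $p=4$ or $(n,p)=(2,3)$. All $\mu_i$ and $\nu_k$ vanish, and (5) is immediate.

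Let $p\ge5$. Adding sensors preserves rigidity, and hence (5), so we may take $m=\lceil N/p\rceil$. The numbers $(k-\frac12)p-o$ lie in $(0,N]$ and are more than $4$ apart. So (16) gives $1\le s_1<\dots<s_m\le n$.

Put $A_0=0$, $A_m=N$, and $A_k=kp-o$ for $1\le k<m$. This sequence has increments at most $p$. Let $L_k$ and $U_k$ be as in (8). Using $\nu_k,\mu_{k+1}\le g_k$ and (16), we find for $1\le k<m$ that

$$L_k\le3s_k+s_{k+1}-3\le A_k-\tfrac p4+2,\qquad U_k\ge s_k+3s_{k+1}-3\ge A_k+\tfrac p4-2 .$$

Since $p>4$ and $L_k,A_k,U_k$ are integers, $L_k\le A_k\le U_k$. Hence $L_k-U_i\le A_k-A_i\le p(k-i)$ for $0\le i<k\le m$. This is (8), which is equivalent to (5). $\square$

When $pm=4n-2$ and (5) holds, $\Phi$ is a local diffeomorphism at a generic physical $\theta$. Every sufficiently small self-conjugate perturbation of the data is then reproduced exactly by a physical pencil.

We turn to uniqueness among all physical pencils.

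**Theorem 5.3** *Suppose that $S$ contains $1$, $n$ and three consecutive sites $h-1,h,h+1$. Suppose that (5) holds with $p-1$ in place of $p$, and that*

$$p\le\min\{2n,\ 4h-2,\ 4(n-h)+2\}.$$

*Then a generic physical pencil $Q$ is the only physical pencil that reproduces the data of any $p$ of its eigenpairs with distinct eigenvalues.*

**Proof:** We have $n\ge3$ and $(p-1)m\ge4n-2$, so $p\ge5$. If $p=5$, then $m=n$. The problem is then linear in $\theta$, and rigidity gives uniqueness. Let $p\ge6$, and let $\tilde Q$ be a physical pencil that reproduces the data. By Proposition 2.3(a), formula (6) applies to $\tilde Q$ at every $\lambda_j$. Since $1\in S$,

$$\tilde P_s(\lambda_j)=P_s(\lambda_j)\qquad(s\in S,\ 1\le j\le p). \tag{17}$$

*Step 1: row $h$ is determined.* Let $I=[h-1,h+1]$. We claim that the vectors $(x_I^j,\lambda_jx_I^j)\in\mathbb C^6$, $1\le j\le6$, are independent. Take a pencil with simple eigenvalues in which $I$ is decoupled from the other sites. For the six eigenpairs of $Q_I$, these vectors are eigenvectors of its companion matrix, so they are independent. This persists for nearby generic pencils, and Lemma 2.1(a) gives the claim.

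Row $h$ of $(\tilde Q-Q)(\lambda_j)x^j$ vanishes, because $I\subseteq S$. Therefore $\tilde q_h=q_h$, $\tilde\ell_h=\ell_h$ and $\tilde\ell_{h+1}=\ell_{h+1}$.

By symmetry it remains to recover the parameter vector $\theta^-$ of $Q_{[1,h-1]}$.

*Step 2: $\lambda_1,\dots,\lambda_p$ are algebraically independent over $\mathbb F_0=\mathbb Q(\theta^-,b_h,d_h)$.* We have

$$\chi=\chi_{[1,h-1]}\,\chi_{[h,n]}-\ell_h^2\,\chi_{[1,h-2]}\,\chi_{[h+1,n]}.$$

Apply Lemma 4.1 with $B=[h,n]$, $s=h$ and $\sigma=2(n-h)$. It shows that the $4(n-h)+2$ nonleading coefficients of $\chi_{[h,n]}$ and $\chi_{[h+1,n]}$ are algebraically independent. They depend only on the parameters of $Q_B$, so they remain independent over $\mathbb F_0$.

The polynomial $\chi$ is an affine function of these coefficients. In the kernel of its linear part, the variation of $\chi_{[h+1,n]}$ is divisible by $\chi_{[1,h-1]}$, by Lemma 2.1(b), and determines the variation of $\chi_{[h,n]}$. So the kernel has dimension at most $(2n-4h+2)_+$, and the rank is at least $\min\{2n,4(n-h)+2\}\ge p$. Hence some $p$ roots of $\chi$ are algebraically independent over $\mathbb F_0$. By Lemma 2.1(a), any $p$ distinct roots are.

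*Step 3: the last eigenvalue forces an identity.* Let $\mathbb K$ be the field generated by $b_h$, $d_h$, and the numbers $\lambda_j$ and $P_s(\lambda_j)$ with $j<p$, $s\in S$, $s\le h$. The derivative of these numbers $P_s(\lambda_j)$ with respect to $\theta^-$ is injective. Indeed, a vector in its kernel gives a solution of (7) for the first $p-1$ modes, with $\dot x_v^j=\dot P_v(\lambda_j)x_1^j$ for $v\le h$ and $\dot x_v^j=0$ for $v>h$. These modes are rigid by Proposition 4.4.

Therefore $\theta^-$ is algebraic over $\mathbb K$. By Step 2, $\operatorname{trdeg}\mathbb K=4(h-1)+p-1$. By (17) and Step 1,

$$\mathbb K\subseteq\mathbb Q(\tilde\theta^-,b_h,d_h,\lambda_1,\dots,\lambda_{p-1}),$$

and the field on the right has $4(h-1)+p-1$ generators. So $\tilde\theta^-$ is algebraic over $\mathbb K$ too. On the other hand, $\lambda_p$ is transcendental over $\mathbb K$ by Step 2. Equation (17) for $j=p$ now gives $\tilde P_{h-1}=P_{h-1}$ and $\tilde P_h=P_h$ as rational functions.

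*Step 4: recovering the parameters.* Write $\chi_i=\chi_{[1,i]}$, and let $z_i$ be the root of $\ell_i$. The fractions (6) for $Q$ are in lowest terms, and those for $\tilde Q$ have the same degrees and monic numerators. So $\tilde P_i=P_i$ implies that both numerators and denominators agree.

Suppose that $\tilde P_{i+1}=P_{i+1}$ and $\tilde P_i=P_i$, where $2\le i<h$. Then

$$\chi_i=q_i\chi_{i-1}-\ell_i^2\chi_{i-2}=\tilde q_i\chi_{i-1}-\tilde\ell_i^2\tilde\chi_{i-2}.$$

The coefficient of $\lambda^{2i-1}$ gives $\tilde a_i=a_i$. So the functions

$$f=\ell_i^2\chi_{i-2}/\chi_{i-1}\qquad\text{and}\qquad\tilde f=\tilde\ell_i^2\tilde\chi_{i-2}/\chi_{i-1}$$

differ by a constant. The root $\tilde z$ of $\tilde\ell_i$ is one of $z_2,\dots,z_i$, so it is not a root of $\chi_{i-1}$. Hence $f'(\tilde z)=\tilde f'(\tilde z)=0$.

For $t<i$, the number $f'(z_t)/f(z_t)$ is $2/(z_t-z_i)$ plus a quantity independent of $b_i$ and $d_i$. It is nonzero by genericity. Thus $\tilde z=z_i$, and evaluation at $z_i$ shows that $f=\tilde f$. Consequently $\tilde q_i=q_i$, $\tilde b_i^2=b_i^2$ and $\tilde\chi_{i-2}=\chi_{i-2}$. Positivity gives $\tilde\ell_i=\ell_i$, and so $\tilde P_{i-1}=P_{i-1}$.

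We descend from $i=h-1$ to $i=2$. Finally, $\tilde P_2=P_2$ gives $\tilde q_1=q_1$. $\square$

**Corollary 5.4** *Let $5\le p\le2n-2$. Any sensor set that satisfies (5) with $p-1$ in place of $p$ can be enlarged by at most five sensors so that any $p$ eigenpairs of a generic physical pencil, with distinct eigenvalues, determine it uniquely among physical pencils. In particular, at most*

$$\left\lceil\frac{4n-2}{p-1}\right\rceil+5$$

*sensors are needed for uniqueness.*

**Proof:** Add the sites $1,h-1,h,h+1,n$ with $h=\lceil n/2\rceil$, and apply Theorems 5.2 and 5.3. $\square$

**Remark 5.5** *The end sensors in Theorem 5.3 cannot be omitted. Suppose that $n\notin S$. Let $q_n=(\lambda+\rho_1)(\lambda+\rho_2)$ with distinct $\rho_1,\rho_2>0$, and write $\ell_n=\alpha(\lambda+\rho_1)+\beta(\lambda+\rho_2)$. Put*

$$\tilde\ell_n=\alpha(\lambda+\rho_1)-\beta(\lambda+\rho_2),\qquad\tilde q_{n-1}=q_{n-1}-4\alpha\beta,$$

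*and keep the other entries. The Schur complement $q_{n-1}-\ell_n^2/q_n$ is unchanged. So for generic $Q$ the two pencils have the same eigenvalues, and the same eigenvectors on the sites $1,\dots,n-1$. For $0<\beta\ll\alpha\ll1$, and with strict diagonal dominance elsewhere, both are physical. Uniqueness therefore fails for the generic pencils in an open set, whatever the number of modes.*

## 6 Examples

The values in this section follow from (4) and (5) by integer arithmetic.

**Example 6.1** Let $n=5$, so that there are $18$ unknowns and $10$ modes. Up to reversal, there are six placements of two sensors.

| $S$ | $\{1,5\}$ | $\{1,4\}$ | $\{2,4\}$ | $\{2,3\}$ | $\{1,3\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|---|
| $p(S)$ | 9 | 9 | 9 | 10 | 11 | 14 |

The last two placements never determine a generic chain. For $S=\{1,3\}$ and $p=10$ there are $20$ measured numbers, and (5) would hold if $\mu_2=\nu_1=1$ were left out. But the data are functions of the $10$ free coefficients of $\chi$, the $4$ of $\chi_{[1,2]}$ and the $3$ of $\ell_2\ell_3$. These are only $17$ numbers. Moving the first sensor from site $1$ to site $2$ removes the obstruction.

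**Example 6.2** Let $n=33$ and $m=5$. The count $pm\ge130$ allows $p=26$. The evenly spaced set $S=\{1,9,17,25,33\}$ has $\mu_2=\nu_4=7$. The case $i=2$, $k=4$ of (5) reads $80\le3p$, and $p(S)=27$. Rule (16) gives instead $S=\{4,10,17,24,30\}$, for which $p(S)=26$.

**Example 6.3** The experiments in [2] use complete eigenvectors, with sizes that include $(n,p)=(500,15)$ and $(100,50)$. For exact data from a generic physical pencil of these sizes, Theorem 5.2 and Corollary 5.4 give the following numbers of sensors.

| $n$ | $p$ | Least number for finitely many solutions | Sufficient number for uniqueness |
|---|---|---|---|
| 500 | 15 | 134 | 148 |
| 100 | 50 | 8 | 14 |

## 7 Concluding Remarks

We have determined, for every number of modes and every set of sensors, whether a generic physical symmetric tridiagonal quadratic pencil is fixed by the data up to finitely many possibilities. The answer is the system of inequalities (5). The best placements attain the bound $pm\ge4n-2$. In the range of Corollary 5.4, one more mode and at most five more sensors give uniqueness.

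Several questions remain. Theorem 5.3 is only a sufficient condition, and we do not know whether sensors at both ends and strict inequality in (5) already give uniqueness. We have not bounded the constant in Theorem 5.1(a), which governs the effect of noise. Our results also do not cover special pencils, such as those with proportional damping. Finally, the scaled equations (13) make sense for any connectivity, so the construction of Section 4 may be useful for branched structures and for mixed spectral data of the kind studied in [8].
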